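# The Exact Computational Limit of Actor-Critic Contextual Bandits with a Treatment-Variety Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health interventions need decision rules that are both readable and random. The actor-critic bandit algorithm of Lei, Lu, Tewari and Murphy supplies such rules by maximizing, over logistic policies, the average reward minus $\lambda$ times the mean squared logit. Its guarantees assume that this nonconcave problem is solved exactly. We determine how much of them survives when the learner must run in polynomial time. For every $\lambda$ we identify a curve $H_\lambda$ with the following property. If the best policy improves on a fair coin by $c$, a semidefinite actor improves on it by $H_\lambda(c)-\epsilon$, and no polynomial-time algorithm can guarantee $H_\lambda(c)+\epsilon$ unless NP = RP. The Unique Games Conjecture is not used. It follows that, over long polynomial horizons, the best worst-case regret per decision point of an efficient learner is a constant $\Gamma(\lambda)$. With unlimited computation it tends to zero. The constant is positive whenever the penalty fails to force concavity, and it equals $1-(\sqrt2+o(1))\sqrt\lambda\log(1/\lambda)$ as $\lambda\to0$. We also find the exact level below which even beating the coin is NP-hard, both for the penalty and for the quadratic constraint from which it is derived.

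## 1 Introduction

A just-in-time adaptive intervention decides, several times a day, whether to send a user a treatment such as a suggestion to walk. Scientists want to see how each sensed variable affects this decision. They also want the decision to be randomized, so that users do not habituate. Lei et al. (2017) meet both needs with logistic policies whose treatment probabilities must usually stay away from zero and one. Because this chance constraint is hard to optimize over, they replace it by a convex quadratic constraint and then by a quadratic penalty. Their critic fits a linear reward model, their actor maximizes the penalized reward, and the resulting algorithm has sublinear regret.

That analysis takes the actor's maximization to be exact. Its authors observe that the problem is still nonconvex, and they list a more efficient actor among the directions for future work. Grid search is adequate for the four policy coefficients in their experiments, but its cost grows exponentially with the number of coefficients. In this article we ask how good any polynomial-time actor can be. We give an algorithm and a hardness result that match at every penalty level and every value of the optimum.

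Statistical work on related models leaves this question open. Regret bounds against a general policy class treat optimization over the class as a primitive (Agarwal et al., 2014; Girard et al., 2025). In the regularized bandits of Fontaine et al. (2019) and Wang et al. (2026), the optimal policy can be computed one context at a time. Concave surrogates for policy learning (Bennett and Kallus, 2020; Aouali, 2026) are tractable but change the objective. On the computational side, fitting one sigmoid unit is NP-hard (Šíma, 2002), and constant-factor approximation of its squared loss is hard under an average-case assumption (Diakonikolas et al., 2022). For unpenalized threshold rules it is NP-hard to beat a coin even when a nearly perfect rule exists (Feldman et al., 2009; Guruswami and Raghavendra, 2009). Those results do not cover the penalized problem, for which nontrivial guarantees turn out to be possible. To our knowledge its approximability has not been determined before.

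Our methods come from the theory of approximation algorithms. Gaussian rounding of semidefinite programs goes back to Goemans and Williamson (1995). The principle that a badly rounded solution can be converted into a hardness gadget is due to Raghavendra (2008), who used it for constraint satisfaction under the Unique Games Conjecture. Guruswami et al. (2016) and Briët et al. (2017) avoided that conjecture for several homogeneous norm problems by encoding Label Cover in a linear subspace. We use their subspace and their decoding argument. The actor's objective is not homogeneous, so its approximability is described by a curve. Our contribution is a relaxation, a rounding with two free multipliers, and a gadget in which exactly those two multipliers survive. They fit together because the penalty is the second moment of the logit under the context distribution itself. The relaxation, the rounding and the gadget all preserve that moment exactly.

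Section 2 sets up the problem and defines the curve. Section 3 describes the algorithm, and Section 4 states the matching bounds and their consequences for regret. Section 5 gives numerical values. All proofs are in the supplementary material.

## 2 The Actor Step as an Approximation Problem

We use the model of Lei et al. (2017), with one parameter $n$ to measure the size of a problem.

**Assumption 1** (i.i.d. contexts and linear rewards). The contexts $S_t$ are i.i.d. and the actions are binary. The reward is $R_t=r(S_t,A_t)+\epsilon_t$ with $r(s,a)=f(s,a)^T\mu^*$. The errors are i.i.d. with mean zero, and $\epsilon_t$ is independent of the past and of $(S_t,A_t)$. The reward feature $f(s,a)\in\mathbb R^k$, the policy feature $g(s)\in\mathbb R^p$ and $\mu^*$ have Euclidean norm at most one.

**Assumption 2** (size $n$). The dimensions $p$ and $k$ and the error variance are at most $n$. The features have rational entries of at most $n$ bits, and $\Sigma=\mathbb E[g(S)g(S)^T]\succeq I/n$.

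The policy $\pi_\theta$ treats with probability $1/(1+e^{-g(s)^T\theta})$. Its regularized average reward $J(\theta)$ is its average reward minus $\lambda\theta^T\Sigma\theta$. Throughout, $\lambda>0$ is a fixed rational number. A learner chooses $\theta_t$ from the data available before decision point $t$, and its regret is
$$\mathrm{Reg}_J(T)=\sum_{t=1}^T\Big(\max_\theta J(\theta)-J(\theta_t)\Big).$$

We measure policies against the fair coin $\theta=0$. Put
$$\delta(s)=\tfrac12\big(r(s,1)-r(s,0)\big)\in[-1,1],\qquad \tau(z)=\tanh(z/2),\qquad \varphi_\delta(z)=\delta\tau(z)-\lambda z^2 .$$
The gain in average reward over the coin is $D(\theta)=\mathbb E[\delta(S)\tau(g(S)^T\theta)]$. With $Q(\theta)=\theta^T\Sigma\theta$,
$$F(\theta):=J(\theta)-J(0)=D(\theta)-\lambda Q(\theta)=\mathbb E\,\varphi_{\delta(S)}\big(g(S)^T\theta\big).\tag{1}$$

An **actor problem** is a finite list of rational triples $(d_s,g_s,\delta_s)$, giving the probability, policy feature and half treatment effect of each context. We require $\|g_s\|\le1$, $|\delta_s|\le1$ and $\Sigma\succeq I/n$, with $n$ given in unary. Its optimum $\mathrm{OPT}=\max_\theta F(\theta)$ lies between $0$ and $c_{\max}=\max_z\varphi_1(z)<1$.

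### 2.1 The Approximation Curve

The curve is defined through scalar random variables and does not involve the dimension. A **profile** $P$ is a finite family $(q_w,\delta_w,Z_w)$, where the $q_w$ are probabilities summing to one, $\delta_w\in[-1,1]$, and each $Z_w$ is a finitely supported real random variable. One may think of $Z_w$ as the logit that a good policy assigns to a random context of type $w$.

Let $m_w$ and $\sigma_w^2$ be the mean and variance of $Z_w$, and let $G$ be standard normal. Define
$$\mathrm{val}(P)=\sum_wq_w\,\mathbb E\varphi_{\delta_w}(Z_w),$$
$$\Phi_P(\alpha,\beta)=\sum_wq_w\,\mathbb E\varphi_{\delta_w}(\alpha m_w+\beta\sigma_wG),\qquad \mathrm{gau}(P)=\sup_{\alpha,\beta\in\mathbb R}\Phi_P(\alpha,\beta).$$
To obtain $\mathrm{gau}(P)$, we replace each logit by a Gaussian with the same two moments, and then rescale all means by one factor and all standard deviations by another. For $c\le c_{\max}$, let
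$$H_\lambda(c)=\inf\{\mathrm{gau}(P):\mathrm{val}(P)\ge c\},\qquad \Gamma(\lambda)=\max_{0\le c\le c_{\max}}\big(c-H_\lambda(c)\big).\tag{2}$$

**Lemma 1.** *The function $H_\lambda$ is nondecreasing, convex and Lipschitz. It vanishes for $c\le0$, and $H_\lambda(c_{\max})=c_{\max}$. Moreover $\Gamma(\lambda)=\sup_P\{\mathrm{val}(P)-\mathrm{gau}(P)\}$.*

## 3 Approximating the Optimal Policy: the Semidefinite Actor-Critic Algorithm

Table 1 collects the notation used from here on.

| Notation | Description |
|---|---|
| $\delta(s)$ | half the treatment effect in context $s$ |
| $D(\theta)$, $Q(\theta)$ | gain over the fair coin, and mean squared logit |
| $F(\theta)$, $\mathrm{OPT}$ | penalized gain $D-\lambda Q$, and its maximum |
| $\mathrm{val}(P)$, $\mathrm{gau}(P)$ | value of a profile, and of its best Gaussian substitute |
| $H_\lambda$, $\Gamma(\lambda)$ | approximation curve, and its largest gap from the diagonal |

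*Table 1: Notation.*

**The actor.** Let $B=\lceil\sqrt{n/\lambda}\,\rceil$, let $1/\eta$ be a positive integer, and let $\mathcal Z=\eta\mathbb Z\cap[-B,B]$. The actor gives each context its own distribution $\nu_s$ of logits on $\mathcal Z$. These distributions are linked only through their first two moments, by a vector $\bar\theta$ and a symmetric matrix $X$:
$$
\begin{aligned}
\text{maximize}\quad&\sum_sd_s\delta_s\sum_{z}\nu_s(z)\tau(z)-\lambda\operatorname{tr}(\Sigma X)\\
\text{subject to}\quad&X\succeq\bar\theta\bar\theta^T,\qquad \operatorname{tr}X\le B^2,\\
&\Big|\sum_z\nu_s(z)z-g_s^T\bar\theta\Big|\le\eta,\qquad \sum_z\nu_s(z)z^2\le g_s^TXg_s+\eta\quad\text{for all }s.
\end{aligned}\tag{3}
$$
By a Schur complement, this is a semidefinite program.

> **Algorithm 1: the semidefinite actor**
>
> 1. Solve (3) to within $\eta/2$. Set $\Lambda=X-\bar\theta\bar\theta^T$, $M_1=Q(\bar\theta)^{1/2}$ and $M_2=\operatorname{tr}(\Sigma\Lambda)^{1/2}$.
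> 2. For each pair $x,y\in\eta\mathbb Z\cap[-\lambda^{-1/2},\lambda^{-1/2}]$, draw $2/\eta^2$ independent candidates $x\bar\theta/M_1+y\xi/M_2$ with $\xi\sim N(0,\Lambda)$. Omit any term whose denominator is zero.
> 3. Return the candidate with the largest $F$.

**The critic.** The critic is ridge regression. A simple schedule is enough to attain the optimal leading term of the regret.

> **Algorithm 2: the online learner**
>
> 1. Let $T_0=\lceil T^{2/3}\rceil$. Use $\theta=0$ for the first $\min(T,2T_0)$ decision points.
> 2. From the first $T_0$ of them, with $f_t=f(S_t,A_t)$, compute $\hat\mu=(I+\sum_t f_tf_t^T)^{-1}\sum_t f_tR_t$. Let $\hat\delta(s)$ be $\frac12(f(s,1)-f(s,0))^T\hat\mu$, clipped to $[-1,1]$.
> 3. Form an actor problem from $\hat\delta$ and the next $T_0$ contexts, with equal weights. If its matrix $\hat\Sigma$ satisfies $\hat\Sigma\succeq I/(2n)$, obtain $\hat\theta$ from Algorithm 1, tuned to accuracy $\epsilon=T_0^{-1/2}$ as in Theorem 1. Otherwise set $\hat\theta=0$.
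> 4. Use $\hat\theta$ at all remaining decision points.

## 4 Hardness and Regret Analysis

### 4.1 The Best Polynomial-Time Actor

**Theorem 1** (Guarantee for the actor). *Let $0<\epsilon\le1$. For a suitable $\eta$ of order $\epsilon^2/B$, Algorithm 1 runs in time polynomial in the input length and $1/\epsilon$. Its output always satisfies $F(\hat\theta)\ge-\epsilon$, and with probability at least $1-\epsilon$,*
$$F(\hat\theta)\ \ge\ H_\lambda(\mathrm{OPT})-\epsilon\ \ge\ \mathrm{OPT}-\Gamma(\lambda)-\epsilon .$$

**Theorem 2** (Matching hardness). *Fix $c\in[0,c_{\max}]$ and $\epsilon>0$. There is a polynomial-time map from 3SAT formulas to actor problems such that*

- *if the formula is satisfiable, then $\mathrm{OPT}\ge c-\epsilon$;*
- *if it is not, then $\mathrm{OPT}\le H_\lambda(c)+\epsilon$.*

The function $F$ can be evaluated efficiently and $H_\lambda$ is continuous. Hence a randomized polynomial-time actor that exceeded the curve by a constant at even one value of $c$ would imply NP = RP.

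The next result describes the curve. Let
$$c_0(\lambda)=\sup\{\mathbb E\varphi_1(Z):\mathbb EZ=0\},$$
where here and below $Z$ ranges over finitely supported random variables.

**Theorem 3** (Shape of the curve).

*(a) If $\lambda\ge1/(6\sqrt3)$, then $\Gamma(\lambda)=0$. If $\lambda<1/(6\sqrt3)$, then $H_\lambda(c)<c$ for every $0<c<c_{\max}$.*

*(b) $H_\lambda(c)=0$ if and only if $c\le c_0(\lambda)$.*

*(c) As $\lambda\to0$, both $c_0(\lambda)$ and $\Gamma(\lambda)$ equal $1-(\sqrt2+o(1))\sqrt\lambda\,\log(1/\lambda)$.*

The first half of (a) is the elementary case in which every $\varphi_\delta$ is concave. Part (b) says that a policy may beat the coin by almost $c_0(\lambda)$ while it is NP-hard to beat the coin by any fixed amount, and that this fails above $c_0(\lambda)$.

### 4.2 Regret of Efficient Learners

Call a randomized learner **efficient** if, given $n$ and $T$, its total running time is polynomial in $n$ and $T$.

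**Corollary 1** (Optimal regret in polynomial time).

*(a) Algorithm 2 is efficient. Under Assumptions 1 and 2,*
$$\mathbb E\,\mathrm{Reg}_J(T)\le\Gamma(\lambda)\,T+C_\lambda\,nT^{2/3},$$
*where $C_\lambda$ depends only on $\lambda$. If Algorithm 1 is replaced by exact maximization, the bound holds without the term $\Gamma(\lambda)T$.*

*(b) Suppose NP $\ne$ RP. Fix an efficient learner, a polynomial horizon $T=T(n)$ and $\epsilon>0$. For infinitely many $n$, some problem satisfying Assumptions 1 and 2 has*
$$\mathbb E\,\mathrm{Reg}_J(T)\ge(\Gamma(\lambda)-\epsilon)\,T .$$
*This holds even if $k=1$, the rewards are noiseless, and the learner is told the reward function and the context distribution.*

*(c) If 3SAT on $N$ variables has no randomized $2^{o(N)}$-time algorithm, then (b) also holds for $T=2^{\lceil n^b\rceil}$, for some $b=b(\lambda,\epsilon)>0$.*

Under these complexity assumptions, the sublinear regret in Corollary 1 of Lei et al. (2017) cannot be obtained efficiently, with polynomial dependence on the problem size, for any $\lambda<1/(6\sqrt3)$. The obstacle is the requirement of a readable policy. A learner free to choose any logit in each context could maximize $\varphi_{\delta(s)}$ pointwise.

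### 4.3 The Quadratic Constraint

The penalty is the Lagrangian form of the problem of maximizing $D(\theta)$ subject to $Q(\theta)\le K$. Write $\mathrm{OPT}_K$ for the value of this problem, and put
$$d_0(K)=\sup\{\mathbb E\tau(Z):\mathbb EZ=0,\ \mathbb EZ^2\le K\}.$$
A large penalty makes the penalized problem easy. In contrast, no budget makes the constrained problem easy.

**Theorem 4** (Beating the coin under the constraint). *Fix a rational $K>0$. Then $d_0(K)>0$, and the following hold.*

*(a) For $0<\epsilon<c<d_0(K)$, it is NP-hard to distinguish $\mathrm{OPT}_K\ge c$ from $\mathrm{OPT}_K\le\epsilon$.*

*(b) If $\mathrm{OPT}_K\ge c>d_0(K)$, then $\theta=\min(1,K)\,\Sigma^{-1}\mathbb E[\delta(S)g(S)]$ is feasible, and $D(\theta)\ge(c-d_0(K))^2/\max(1,K)$.*

## 5 Numerical Examples

Two-point laws give explicit lower bounds on $c_0(\lambda)$, and therefore on $\Gamma(\lambda)$. The centered law on $\{x,-y\}$ has
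$$\mathbb EZ^2=xy,\qquad \mathbb E\tau(Z)=\frac{y\tau(x)-x\tau(y)}{x+y}.$$
Table 2 evaluates these formulas. Its first row is close to the multipliers in the experiments of Lei et al. (2017).

| $\lambda$ | $(x,y)$ | lower bound on $c_0(\lambda)$ | $c_{\max}$ (rounded) |
|---|---|---|---|
| 0.05 | (0.4, 4) | 0.011 | 0.56 |
| 0.01 | (1.5, 7.5) | 0.250 | 0.82 |
| 0.001 | (3, 42) | 0.652 | 0.96 |

*Table 2: Penalized gains of which no fixed fraction can be guaranteed in polynomial time, unless NP = RP.*

Those experiments use the budget $K=0.1(\log9)^2\approx0.483$. Taking $(x,y)=(0.15,3.2)$ gives $d_0(K)>0.030$. For comparison, no feasible policy in any problem gains more than $\tau(\sqrt K)\approx0.334$.

## 6 Conclusion

We have determined the best guarantee available to a polynomial-time actor for the quadratically penalized logistic policy class. One semidefinite program followed by Gaussian rounding attains it. The remaining gap is the optimal linear regret rate of an efficient learner, and knowing the reward function does not reduce it.

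The lower bounds are worst-case statements in growing dimension. They do not affect applications with a handful of tailoring variables. Three questions remain. First, $H_\lambda$ is given by a variational formula, and we do not know a closed form for it. Second, for the constrained problem we have located the point at which the coin can be beaten, but not the curve above that point. Third, it would be useful to find checkable conditions on the context distribution under which the gap disappears.

# Supplementary Material

The following facts are used throughout. The function $\tau$ is odd, is strictly concave on $[0,\infty)$, and satisfies
$$|\tau|\le1,\qquad|\tau'|\le\tfrac12,\qquad\max|\tau''|=\tfrac1{3\sqrt3},\qquad|\tau'''|\le\tfrac14 .$$
In particular $|\tau(z)-z/2|\le z^2/10$.

We write $\varphi=\varphi_1$ and $H=H_\lambda$. Replacing $(\delta_w,Z_w)$ by $(-\delta_w,-Z_w)$ changes neither $\mathrm{val}(P)$ nor $\Phi_P$, so we may assume $\delta_w\ge0$ when convenient. For $\delta\in[0,1]$ we have $\varphi_\delta\le\delta\varphi$. Finally, since $|\tau|\le1$,
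$$\mathrm{val}(P)\ge0\quad\Longrightarrow\quad\sum_wq_wm_w^2\le\sum_wq_w\mathbb EZ_w^2\le1/\lambda.\tag{4}$$

## A Proof of Lemma 1

Every profile has $0=\Phi_P(0,0)\le\mathrm{gau}(P)\le c_{\max}$. The profile with $Z=0$ shows that $H(c)=0$ for $c\le0$.

The function $\varphi$ is negative on $(-\infty,0)$, has $\varphi'(0)=1/2$, and has $\varphi''\le-2\lambda$ on $[0,\infty)$. It therefore has a unique maximizer $z_0>0$, which is nondegenerate. The profile with $\delta=1$ and $Z=z_0$ has value $c_{\max}$, so $H$ is finite. Monotonicity is immediate.

Two profiles can be mixed by taking the disjoint union of their types and scaling the weights. Under mixing, $\mathrm{val}$ and each $\Phi_P(\alpha,\beta)$ are linear, so $\mathrm{gau}$ is convex. Hence $H$ is convex.

Put $\psi_\delta=c_{\max}-\varphi_\delta$. The function $\psi_1$ has a unique, nondegenerate zero and grows quadratically. So there are constants $0<C_1\le C_2$, depending on $\lambda$, with
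$$C_1(z-z_0)^2\le\psi_1(z)\le C_2(z-z_0)^2 .$$
Jensen's inequality gives $\psi_1(\mathbb EZ)\le C\,\mathbb E\psi_1(Z)$ with $C=C_2/C_1\ge1$. The same bound holds for the nonnegative convex function $\psi_0$. It therefore holds for $\psi_\delta=\delta\psi_1+(1-\delta)\psi_0$ when $\delta\in[0,1]$. Summing over types,
$$c_{\max}-\Phi_P(1,0)\le C\big(c_{\max}-\mathrm{val}(P)\big).$$
Thus $0\le c_{\max}-H(c)\le C(c_{\max}-c)$. This gives $H(c_{\max})=c_{\max}$, and by convexity every slope of $H$ is at most $C$.

If $\mathrm{val}(P)=c\ge0$, then $\mathrm{val}(P)-\mathrm{gau}(P)\le c-H(c)\le\Gamma(\lambda)$. If $\mathrm{val}(P)<0$, the difference is negative. Conversely, $c-H(c)$ is the supremum of $c-\mathrm{gau}(P)$ over profiles with $\mathrm{val}(P)\ge c$, which is at most $\sup_P\{\mathrm{val}(P)-\mathrm{gau}(P)\}$. ∎

## B Proof of Theorem 1

**Part 1: solving the relaxation.** A maximizer $\theta^*$ has $F(\theta^*)\ge0$. Hence $Q(\theta^*)\le1/\lambda$ and $\|\theta^*\|\le B$. Take $\bar\theta=\theta^*$ and $X=\theta^*\theta^{*T}$, and let $\nu_s$ be the point mass at $g_s^T\theta^*$ rounded toward zero. This point is feasible for (3), and its objective value is at least $\mathrm{OPT}-\eta/2$.

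Eliminate each $\nu_s(0)$ using $\sum_z\nu_s(z)=1$. The feasible set is then convex, lies in a ball of polynomial radius, and has a polynomial-time separation oracle. It also contains a ball of inverse-polynomial radius around the point $\bar\theta=0$, $X=\rho I$, $\nu_s(z)=\rho$ for $z\neq0$, when $\rho$ is a small enough inverse polynomial. Over such a set, the ellipsoid method finds a feasible point within $\eta/2$ of the optimum of a linear objective in polynomial time (Grötschel et al., 1988). The point found in step 1 therefore has objective value at least $\mathrm{OPT}-\eta$.

**Part 2: turning the solution into a profile.** Put $m_s=g_s^T\bar\theta$ and $\sigma_s^2=g_s^T\Lambda g_s$. Fix $s$, and let $Y\sim\nu_s$ have mean $m'$ and standard deviation $\sigma'$. Both $m_s$ and $m'$ lie in $[-B,B]$, and $|m'-m_s|\le\eta$. The last constraint in (3) gives
$$\sigma'^2\le\sigma_s^2+m_s^2+\eta-m'^2\le\sigma_s^2+3B\eta .$$
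Let $Y'=m_s+\min(1,\sigma_s/\sigma')(Y-m')$, with $Y'=m_s$ if $\sigma'=0$. It has mean $m_s$ and variance at most $\sigma_s^2$, and
$$\mathbb E|Y'-Y|\le\eta+(\sigma'-\sigma_s)_+\le\eta+\sqrt{3B\eta}.$$

Let $Z_s$ equal $Y'$ with probability $1-\eta$, and $m_s\pm b$ with probability $\eta/2$ each. Choose $b\ge0$ so that the variance of $Z_s$ is exactly $\sigma_s^2$. Then
$$|\mathbb E\tau(Z_s)-\mathbb E\tau(Y)|\le\tfrac12\big(\eta+\sqrt{3B\eta}\big)+2\eta,\qquad\sum_sd_s\mathbb EZ_s^2=\operatorname{tr}(\Sigma X).$$
Since $\eta\le1\le B$, the profile $P=(d_s,\delta_s,Z_s)$ has $\mathrm{val}(P)\ge\mathrm{OPT}-5\sqrt{B\eta}$. Therefore
$$\mathrm{gau}(P)\ge H\big(\mathrm{OPT}-5\sqrt{B\eta}\big).\tag{5}$$

**Part 3: rounding.** For $\xi\sim N(0,\Lambda)$, the logit $g_s^T(\alpha\bar\theta+\beta\xi)$ has the law of $\alpha m_s+\beta\sigma_sG$. By (1),
$$\mathbb EF(\alpha\bar\theta+\beta\xi)=\Phi_P(\alpha,\beta).$$

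Note that $M_1^2=\sum_sd_sm_s^2$ and $M_2^2=\sum_sd_s\sigma_s^2$. In the variables $x=\alpha M_1$ and $y=\beta M_2$, the function $\Phi_P$ is the sum of $-\lambda(x^2+y^2)$ and a term that is bounded by one and $\frac12$-Lipschitz in each variable. (If $M_1$ or $M_2$ vanishes, the corresponding variable is absent.) Its supremum is thus attained with $|x|,|y|\le\lambda^{-1/2}$. Rounding a maximizer toward zero to the grid loses at most $\eta$. The grid also contains the origin. So at some grid point the expected value $\phi$ of a candidate satisfies $\phi\ge\max(0,\mathrm{gau}(P)-\eta)$.

Markov's inequality for the nonnegative variable $1-F$ shows that a candidate at this grid point has $F\ge\phi-\eta$ with probability at least $\eta/(1-\phi+\eta)\ge\eta/2$. All $2/\eta^2$ candidates fail with probability at most $e^{-1/\eta}\le\eta$. By (5) and Lemma 1, with probability at least $1-\eta$,
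$$F(\hat\theta)\ge H(\mathrm{OPT})-5C\sqrt{B\eta}-2\eta,$$
where $C$ is the Lipschitz constant of $H$. Since zero is a candidate, $F(\hat\theta)\ge0$ in exact arithmetic.

Choose $\eta$ so that the loss and the failure probability are both at most $\epsilon/2$. The vector $\bar\theta/M_1$ has norm at most $\sqrt n$, and the covariance of $\xi/M_2$ has trace at most $n$. Polynomially many bits therefore suffice to draw the candidates and evaluate $F$ within the remaining allowance. The second inequality of the theorem is the definition of $\Gamma(\lambda)$. ∎

## C Proof of Theorem 2

### C.1 The Label Cover subspace

A Label Cover instance consists of a regular graph $(\mathcal V,\mathcal E)$, label sets $[k_1]$ and $[k_2]$, and a map $\rho_{e,v}:[k_1]\to[k_2]$ for each edge $e$ and endpoint $v$. A labeling $i:\mathcal V\to[k_1]$ satisfies $e=(v,v')$ if $\rho_{e,v}(i(v))=\rho_{e,v'}(i(v'))$. We use the following result of Guruswami et al. (2016), in the form stated by Briët et al. (2017).

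**Smooth Label Cover theorem.** *For all $\zeta,\gamma>0$ there are integers $k_1,k_2$ depending on $(\zeta,\gamma)$, and an integer $\kappa$ depending only on $\zeta$, such that it is NP-hard to distinguish*

- *YES: some labeling satisfies every edge;*
- *NO: every labeling satisfies less than a $\zeta$ fraction of the edges.*

*This holds on instances with the following three properties.*

1. *For each $v$ and distinct $i,i'\in[k_1]$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\rho_{e,v}(i)=\rho_{e,v}(i')$.*
2. *Every fiber $\rho_{e,v}^{-1}(j)$ has at most $\kappa$ elements.*
3. *Every set containing a fraction $x$ of the vertices spans at least a fraction $x^2/2$ of the edges.*

Let $\mathcal L$ be the linear space of all $u=(u_v)_{v\in\mathcal V}$, with $u_v\in\mathbb R^{k_1}$, such that
$$\sum_{i\in\rho_{e,v}^{-1}(j)}u_v(i)=\sum_{i\in\rho_{e,v'}^{-1}(j)}u_{v'}(i)\qquad\text{for all }e=(v,v')\text{ and }j\in[k_2].\tag{6}$$
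In the YES case, $\mathcal L$ contains a vector in which every $u_v$ is a standard basis vector, namely the indicator of a satisfying labeling. The next lemma is the decoding argument of the two papers just cited, in the form that we need. We write $\mathbb E_v$ for the average over vertices.

**Lemma 2.** *For all $M\ge1$ and $\eta\in(0,1)$, one can choose $\zeta$ and $\gamma$ so that the following holds in the NO case. If $u\in\mathcal L$ and $\mathbb E_v\|u_v\|_2^2\le M$, then $\|u_v\|_\infty\le\eta$ for all but an $\eta$ fraction of the vertices.*

*Proof.* Put $N=8M/\eta^3$ and $\zeta=\eta^2/(32N^2)$. This fixes $\kappa$. Then choose $\gamma$ with $\gamma(4\kappa^2N)^2\le\eta^2/16$.

Suppose the conclusion fails. By Markov's inequality, the set
$$\mathcal V_0=\{v:\|u_v\|_\infty>\eta,\ \|u_v\|_2^2\le2M/\eta\}$$
contains at least an $\eta/2$ fraction of the vertices. By property 3 it spans at least an $\eta^2/8$ fraction of the edges. For $v\in\mathcal V_0$, let
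$$I_v=\{i:|u_v(i)|\ge\eta/2\},\qquad I_v'=\{i:|u_v(i)|\ge\eta/(4\kappa)\}.$$
Then $1\le|I_v|\le N$ and $|I_v'|\le4\kappa^2N$.

Discard an edge $e$ if $\rho_{e,v}$ fails to be injective on $I_v'$ for some endpoint $v\in\mathcal V_0$. By property 1, regularity and a union bound over pairs of labels, at most a fraction $\gamma(4\kappa^2N)^2$ of all edges is discarded. So at least an $\eta^2/16$ fraction of the edges lie within $\mathcal V_0$ and are kept.

Let $e=(v,v')$ be such an edge. Choose $i$ with $|u_v(i)|>\eta$, and put $j=\rho_{e,v}(i)$. The other labels in this fiber lie outside $I_v'$ and contribute at most $\eta/4$ in absolute value. Both sides of (6) thus exceed $3\eta/4$ in absolute value. The fiber $\rho_{e,v'}^{-1}(j)$ has at most one element of $I'_{v'}$, and its remaining elements contribute at most $\eta/4$. It must therefore contain an element of $I_{v'}$.

Now label each $v\in\mathcal V_0$ independently and uniformly from $I_v$, and label the other vertices arbitrarily. Each kept edge within $\mathcal V_0$ is satisfied with probability at least $1/N^2$. Some labeling then satisfies at least a fraction $\eta^2/(16N^2)>\zeta$ of the edges, a contradiction. ∎

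### C.2 From a profile to an actor problem

Call a profile **regular** if all the numbers defining it are rational and both $\bar m^2=\sum_wq_wm_w^2$ and $\bar\sigma^2=\sum_wq_w\sigma_w^2$ are positive.

**Lemma 3.** *Fix a regular profile $P$ and constants $\bar Q,\epsilon>0$. There is a polynomial-time map from 3SAT formulas to actor problems with the following properties.*

*(i) If the formula is satisfiable, some $\theta$ has*
$$D(\theta)=\sum_wq_w\delta_w\mathbb E\tau(Z_w),\qquad Q(\theta)=\sum_wq_w\mathbb EZ_w^2 .$$

*(ii) If it is not, then for every $\theta$ with $Q(\theta)\le\bar Q$ there are a number $\alpha$ and a finitely supported random variable $\beta$, independent of $G$, such that $Y_w=\alpha m_w+\beta\sigma_wG$ satisfies*
$$D(\theta)\le\sum_wq_w\delta_w\mathbb E\tau(Y_w)+\epsilon,\qquad Q(\theta)=\sum_wq_w\mathbb EY_w^2 .$$

*Proof.* Set
$$M=\max(1,\bar Q/\bar\sigma^2),\qquad C_P=\max_w\big(\mathbb E|Z_w-m_w|^3+\mathbb E|\sigma_wG|^3\big).$$
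Choose $\eta\in(0,1)$ with $(C_PM+2)\eta\le\epsilon$. Reduce the formula to Label Cover with the parameters of Lemma 2. All of these parameters are constants.

**Construction.** A context is a triple $s=(v,w,x)$. The vertex $v$ is uniform, and the type $w$ is drawn independently with probabilities $q_w$. Given these, the coordinates $x_1,\dots,x_{k_1}$ are independent copies of $Z_w$. There are $O(|\mathcal V|)$ contexts. Set $\delta(s)=\delta_w$. The available logits are
$$z_{\alpha,u}(v,w,x)=\alpha m_w+\sum_{i=1}^{k_1}u_v(i)(x_i-m_w),\qquad(\alpha,u)\in\mathbb R\times\mathcal L.\tag{7}$$
Given $(v,w)$, this logit has mean $\alpha m_w$ and variance $\sigma_w^2\|u_v\|_2^2$. Hence
$$\mathbb Ez_{\alpha,u}^2=\alpha^2\bar m^2+\bar\sigma^2\,\mathbb E_v\|u_v\|_2^2.\tag{8}$$

To write (7) as $g(s)^T\theta$, compute a rational orthogonal basis of $\mathcal L$ by Gaussian elimination and Gram–Schmidt. Scale its vectors by powers of two so that their norms lie in $[1,2]$. In the coordinates formed by $\alpha$ and the basis coefficients, (7) is a rational linear functional whose norm is bounded by a constant. Dividing all features by one integer constant gives $\|g(s)\|\le1$ and leaves the set of available logits unchanged. By (8), the smallest eigenvalue of $\Sigma$ is at least a constant times $1/|\mathcal V|$. We have therefore built an actor problem in polynomial time.

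**Satisfiable case.** Take $\alpha=1$, and let $u$ be the indicator of a satisfying labeling $i(\cdot)$. The logit is then $x_{i(v)}$, which has the law of $Z_w$ given $(v,w)$. This proves (i).

**Unsatisfiable case.** Let $(\alpha,u)$ correspond to $\theta$, and put $\beta=\|u_v\|_2$ for a uniform vertex $v$. The identity for $Q(\theta)$ is (8), which also gives $\mathbb E_v\|u_v\|_2^2\le M$.

Fix $v$ and $w$. Following Lindeberg's method, replace the variables $x_i-m_w$ one at a time by independent $N(0,\sigma_w^2)$ variables. In a Taylor expansion of $\tau$, the terms of order at most two have equal expectations before and after each replacement. Since $|\tau'''|\le1/4$,
$$\Big|\mathbb E_x\tau\big(z_{\alpha,u}(v,w,x)\big)-\mathbb E\tau\big(\alpha m_w+\|u_v\|_2\sigma_wG\big)\Big|\le C_P\sum_i|u_v(i)|^3\le C_P\|u_v\|_\infty\|u_v\|_2^2 .$$
The left side is also at most $2$. By Lemma 2, its average over $v$ is at most $C_P\eta M+2\eta\le\epsilon$. Weighting by $q_w|\delta_w|$ and summing over $w$ proves (ii). ∎

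### C.3 Finishing the proof

Choose a profile with $\mathrm{val}\ge c$ and $\mathrm{gau}\le H(c)+\epsilon/4$. Mix in, with small positive weight, a *null type* having $\delta=0$ and $Z$ uniform on $\{0,2\}$. This changes $\mathrm{val}$ by an arbitrarily small amount. It does not increase $\mathrm{gau}$, because $\mathrm{gau}$ is nonnegative, convex under mixing, and zero for the null type.

Now $\bar m^2$ and $\bar\sigma^2$ are positive. The supremum defining $\mathrm{gau}$ may be restricted to $\alpha^2\bar m^2+\beta^2\bar\sigma^2\le1/\lambda$, and so to a single compact set for all nearby profiles. Thus $\mathrm{gau}$, like $\mathrm{val}$, is continuous at this profile in the finitely many numbers that define it. A small perturbation gives a regular profile $P$ with
$$\mathrm{val}(P)\ge c-\epsilon,\qquad\mathrm{gau}(P)\le H(c)+\epsilon/2 .$$

Apply Lemma 3 with $\bar Q=1/\lambda$ and accuracy $\epsilon/2$. If the formula is satisfiable, then $\mathrm{OPT}\ge\mathrm{val}(P)\ge c-\epsilon$. Otherwise, since a maximizer of $F$ has $Q\le1/\lambda$,
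$$\mathrm{OPT}\le\mathbb E_\beta\,\Phi_P(\alpha,\beta)+\epsilon/2\le\mathrm{gau}(P)+\epsilon/2\le H(c)+\epsilon.\qquad∎$$

## D Proof of Theorem 3

Let $\bar\varphi(m)=\sup\{\mathbb E\varphi(Z):\mathbb EZ=m\}$ be the least concave majorant of $\varphi$. It is finite, so it has a supporting line at every point. Note that $c_0=\bar\varphi(0)\ge0$.

### D.1 Part (a)

If $\lambda\ge1/(6\sqrt3)$, every $\varphi_\delta$ is concave. Jensen's inequality gives $\mathrm{val}(P)\le\Phi_P(1,0)$, so $\Gamma(\lambda)=0$.

Suppose $\lambda<1/(6\sqrt3)$. Then $\varphi$ is not concave, and $\bar\varphi(m)>\varphi(m)$ for some $m$. Let $\ell$ be a supporting line of $\bar\varphi$ at $m$, with slope $\nu$. We build a profile with one type of mean $m$ and a second type that makes it costly to rescale the means.

For small $|\nu'|$, the function $\varphi(z)-\nu'z$ has a unique maximizer $x>0$. Indeed, it is at most $\nu'^2/(4\lambda)$ on $z\le0$, it is strictly concave on $z\ge0$, and its value at $z_0$ is $c_{\max}-\nu'z_0$. So some line $\ell'$ of slope $\nu'$ lies above $\varphi$ and touches it only at $x$. Choose $\nu'$ with sign opposite to that of $\nu m$, taking $\nu'=0$ if $\nu m=0$. There is then $q\in(0,1)$ with
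$$(1-q)\nu'x+q\nu m=0 .$$

For all real $\alpha$ and $b$,
$$
\begin{aligned}
\Psi(\alpha,b)&:=(1-q)\varphi(\alpha x)+q\,\mathbb E\varphi(\alpha m+bG)\\
&\le(1-q)\ell'(\alpha x)+q\,\ell(\alpha m)\\
&=(1-q)\varphi(x)+q\,\bar\varphi(m).
\end{aligned}
$$
The last equality holds because the middle line does not depend on $\alpha$, by the choice of $q$.

The inequality is always strict. For $\alpha\ne1$ it is strict in the first term. For $\alpha=1$ it is strict in the second, because $\varphi<\ell$ near $m$ and $m+bG$ puts positive mass on every neighborhood of $m$. Since $\Psi\to-\infty$ at infinity, its maximum is attained. Hence $\max\Psi<(1-q)\varphi(x)+q\bar\varphi(m)$.

Take two types, both with $\delta=1$. The first has weight $1-q$ and $Z=x$. The second has weight $q$, mean $m$, and $\mathbb E\varphi(Z)$ close enough to $\bar\varphi(m)$. Then $\mathrm{val}>\max\Psi\ge\mathrm{gau}$, so $\Gamma(\lambda)>0$. The function $c-H(c)$ is concave, vanishes at $0$ and $c_{\max}$, and is positive somewhere between them. It is therefore positive on the whole open interval.

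### D.2 Part (b)

A single type with $\delta=1$ and $\mathbb EZ=0$ has $\Phi_P(\alpha,\beta)=-\lambda\beta^2\,\mathbb EZ^2$, since $\tau$ is odd. So $H(c)=0$ for $c<c_0$, and also for $c=c_0$ by continuity.

Now let $c_0<c\le c_{\max}$. Take a supporting line at zero, so that $\varphi(z)\le c_0+\nu z$ for all $z$. Evaluating at $z_0$ shows that $\nu>0$. Let $P$ have $\mathrm{val}(P)\ge c$ and $\delta_w\ge0$. From $\varphi_\delta(z)\le\delta\varphi(z)\le c_0+\nu\delta z$ we get
$$\sum_wq_w\delta_wm_w\ge(c-c_0)/\nu .$$
By (4) and the bound $|\tau(z)-z/2|\le z^2/10$, for $\alpha\ge0$,
$$\Phi_P(\alpha,0)\ge\frac{\alpha(c-c_0)}{2\nu}-\alpha^2\,\frac{\lambda+1/10}{\lambda}.$$
For small $\alpha>0$ the right side is positive, and it does not depend on $P$. Hence $H(c)>0$.

### D.3 Part (c)

Let $L=\log(1/\lambda)$. By part (b), $c_0\le\Gamma(\lambda)$. It is enough to bound $c_0$ from below and $\Gamma(\lambda)$ from above.

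**Lower bound.** Put $x=L/2$ and $q=x\sqrt{\lambda/2}$. Let $Z$ equal $x$ with probability $1-q$ and $-x(1-q)/q$ with probability $q$. Then $\mathbb EZ=0$, $\mathbb EZ^2\le x^2/q$ and $\mathbb E\tau(Z)\ge1-2q-2e^{-x}$. So
$$c_0\ge1-2q-2e^{-x}-\lambda x^2/q=1-\sqrt{2\lambda}\,L-2\sqrt\lambda .$$

**Upper bound.** Fix $\rho\in(0,1)$. Put $\nu=\rho\sqrt{8\lambda}$ and $h=\rho\nu L/2=\rho^2\sqrt{2\lambda}\,L$. Let $y>0$ satisfy $\tau(y)=\rho^2$. We claim that, for small $\lambda$, $\varphi(z)\le1-h+\nu z$ for every $z$.

- If $z\ge\rho L/2$, the right side is at least one.
- If $-y\le z\le\rho L/2$, then $1-\tau(z)=2/(1+e^z)\ge\lambda^{\rho/2}$. This exceeds $h+\nu y$ for small $\lambda$.
- If $z\le-y$, then $\varphi(z)-\nu z\le-\rho^2+\nu^2/(4\lambda)=\rho^2$. This is at most $1-h$ for small $\lambda$.

Since also $\varphi\le1$, the concave function $1-h+\min(\nu z,h)$ lies above $\varphi$. For every real $t$ we have $\min(t,h)\le\tanh t+h^3/3$. Let $P$ have $\mathrm{val}(P)\ge0$ and $\delta_w\ge0$. By $\varphi_\delta\le\delta\varphi$, Jensen's inequality and (4),
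$$
\begin{aligned}
\mathrm{val}(P)&\le1-h+\sum_wq_w\delta_w\min(\nu m_w,h)\\
&\le1-h+h^3/3+\sum_wq_w\delta_w\tau(2\nu m_w)\\
&\le1-h+h^3/3+\Phi_P(2\nu,0)+4\nu^2 .
\end{aligned}
$$
By Lemma 1, $\Gamma(\lambda)\le1-\rho^2\sqrt{2\lambda}\,L+O(\lambda)$. As $\rho<1$ was arbitrary, part (c) follows. ∎

## E Proof of Corollary 1

### E.1 The upper bound

Efficiency follows from Theorem 1. The coin has regret at most one per decision point, so the first stage costs at most $2T_0$. We may assume $T>2T_0$. Computing $\hat\delta$ to precision $1/T$ changes the bound by $O(1)$, and we ignore this.

**Error of the critic.** Put $W=I+\sum_{t\le T_0}f_tf_t^T$, so that $\hat\mu-\mu^*=W^{-1}(\sum_tf_t\epsilon_t-\mu^*)$. Let $f=f(S,A)$ for a fresh context and a fair coin $A$. The first-stage features are independent of the errors. Given the features,
$$\mathbb E\big(f^T(\hat\mu-\mu^*)\big)^2\le(f^TW^{-1}\mu^*)^2+n\,f^TW^{-1}(W-I)W^{-1}f\le(1+n)f^TW^{-1}f .$$
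Since $W+ff^T\preceq2W$, and $f_1,\dots,f_{T_0},f$ are exchangeable,
$$\mathbb E\,f^TW^{-1}f\le2\,\mathbb E\,f^T(W+ff^T)^{-1}f\le\frac{2k}{T_0+1}.$$
Clipping does not increase the error, so $|\hat\delta(s)-\delta(s)|\le\frac12\sum_a|f(s,a)^T(\hat\mu-\mu^*)|$. It follows that $\mathbb E|\hat\delta(S)-\delta(S)|\le2n/\sqrt{T_0}$.

**Error of the empirical objective.** Let $\hat F$ be the objective formed in step 3, and put $r_0=2\sqrt{n/\lambda}$. Given $\hat\delta$, the contexts used in that step are i.i.d. Each map $z\mapsto\hat\delta(S_t)\tau(z)$ is $\frac12$-Lipschitz and vanishes at zero. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The expected uniform deviation of the empirical gain from its conditional mean, over $\|\theta\|\le r_0$, is at most
$$2r_0\,\mathbb E\Big\|\frac1{T_0}\sum_t\varepsilon_tg(S_t)\Big\|\le\frac{2r_0}{\sqrt{T_0}},$$
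where the $\varepsilon_t$ are independent random signs. A variance calculation gives $\mathbb E\|\hat\Sigma-\Sigma\|_F\le T_0^{-1/2}$. Combining the three bounds,
$$\mathbb E\sup_{\|\theta\|\le r_0}|\hat F(\theta)-F(\theta)|\le\frac{2n+2r_0+\lambda r_0^2}{\sqrt{T_0}}.\tag{9}$$

**Regret of the final policy.** By Markov's inequality, the test $\hat\Sigma\succeq I/(2n)$ fails with probability at most $2n/\sqrt{T_0}$. In that case the regret per decision point is at most one.

If the test passes, then $\hat F(\hat\theta)\ge-1$, which forces $\|\hat\theta\|\le r_0$. A maximizer $\theta^*$ of $F$ also lies in this ball. By Theorem 1, $\hat F(\theta^*)-\hat F(\hat\theta)$ is always at most $2$, and it is at most $\Gamma(\lambda)+T_0^{-1/2}$ except with probability $T_0^{-1/2}$. Together with (9), this gives
$$\mathbb E\big[F(\theta^*)-F(\hat\theta)\big]\le\Gamma(\lambda)+C'_\lambda\,n/\sqrt{T_0}.$$
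Multiplying by $T$ and adding $2T_0$ proves the bound. With exact maximization, $\hat F(\theta^*)-\hat F(\hat\theta)\le0$, and the term $\Gamma(\lambda)$ is absent.

### E.2 The lower bounds

Regret is nonnegative, so assume $\epsilon<\Gamma(\lambda)$. Suppose an efficient learner has expected regret below $(\Gamma(\lambda)-\epsilon)T(n)$ on every problem of size $n$, for all large $n$.

Let $c$ attain the maximum in (2), and apply Theorem 2 with accuracy $\epsilon/4$. View the resulting actor problem as a bandit problem with $f(s,a)=(2a-1)\delta(s)$, $\mu^*=1$ and no noise. It satisfies Assumptions 1 and 2 with $n$ a polynomial in the length of the formula. It is given explicitly, so we may supply it to the learner and simulate the interaction with arbitrarily small sampling error.

Put $c'=H(c)+\epsilon/4\ge0$. If the formula is unsatisfiable, then $F(\theta_t)\le c'$ for every $t$. If it is satisfiable, then
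$$\mathbb E\,\frac1T\sum_tF(\theta_t)\ge c-\frac\epsilon4-\Gamma(\lambda)+\epsilon=c'+\frac\epsilon2 .$$
Since $F\le1$, with probability at least $\epsilon/4$ some $\theta_t$ has $F(\theta_t)\ge c'+\epsilon/4$. We can detect this by evaluating each $F(\theta_t)$ to constant accuracy. Repeating the simulation gives a polynomial-time algorithm for 3SAT with one-sided error, so NP = RP. This proves (b).

For (c), a formula on $N$ variables has $O(N^3)$ distinct clauses, so we may take $n=N^C$ for a constant $C=C(\lambda,\epsilon)$. With $b<1/C$, the same procedure runs in time $2^{o(N)}$. ∎

## F Proof of Theorem 4

For $0<x<\min(1,K)$, the centered law on $\{x,-1\}$ has second moment $x$. Its gain is $(\tau(x)-x\tau(1))/(1+x)$, which is positive by strict concavity. So $d_0(K)>0$.

**Part (a).** Choose a centered $Z$ with $\mathbb E\tau(Z)>c$ and $\mathbb EZ^2\le K$. Shrink it slightly, approximate its atoms and probabilities by rationals, and recenter. We may thus assume that it is rational and centered, with $\mathbb E\tau(Z)>c$ and $\mathbb EZ^2<K$.

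Form a profile from this type, with $\delta=1$, and the null type of Section C.3 with a small rational weight. The profile is regular, its gain exceeds $c$, and its second moment is below $K$. Apply Lemma 3 with $\bar Q=K$. In the satisfiable case, $\mathrm{OPT}_K\ge c$. In the unsatisfiable case, the only type with $\delta_w\ne0$ has $m_w=0$. Its variable $Y_w$ is symmetric, so $\mathbb E\tau(Y_w)=0$ and $\mathrm{OPT}_K\le\epsilon$.

**Part (b).** Changing the signs of $\delta(s)$ and $g(s)$ together leaves $D$, $\Sigma$ and $h:=\mathbb E[\delta(S)g(S)]$ unchanged. So assume $\delta\ge0$.

Let $\theta^*$ be feasible with $D(\theta^*)\ge c$. Given $S$, let $Y$ equal $g(S)^T\theta^*$ with probability $\delta(S)$, and zero otherwise. Then $\mathbb E\tau(Y)=D(\theta^*)$, $\mathbb EY^2\le K$ and $\mathbb EY=h^T\theta^*$. The variable $Y-\mathbb EY$ is admissible in the definition of $d_0(K)$. Since $\tau$ is $\frac12$-Lipschitz,
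$$c\le d_0(K)+\tfrac12|h^T\theta^*| .$$

Put $\theta'=\Sigma^{-1}h$ and $\omega=h^T\theta'=Q(\theta')$. Cauchy–Schwarz gives $|h^T\theta^*|\le\sqrt{K\omega}$, so $\omega\ge4(c-d_0(K))^2/K$. It also gives $\omega=\mathbb E[\delta(S)g(S)^T\theta']\le\sqrt\omega$, so $\omega\le1$.

With $t=\min(1,K)$ we have $Q(t\theta')=t^2\omega\le K$, and
$$D(t\theta')\ge\frac{t\omega}2-\frac{t^2\omega}{10}\ge\frac{2t\omega}5\ge\frac{(c-d_0(K))^2}{\max(1,K)}.\qquad∎$$
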